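# A SHORT PROOF OF THE GENERALIZED ANTIWEB INEQUALITIES FOR TRANSITIVE PACKING, WITH A CORRECTED DEPTH BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized $(k,s,q)$-antiweb inequalities of Müller and Schulz contain their generalized cycle, clique, and antihole inequalities for the transitive packing polytope. We prove the validity of the whole class without induction and under fewer hypotheses. One substitution reduces it to counting the zeros among $s$ nonnegative integers. The same substitution shows that the Gomory–Chvátal depth is at most $\lceil\log_{q/(q-1)}(s-q+1)\rceil+1$. For $q=2$ this is the published bound $\lceil\log_2(s-1)\rceil+1$. For each $q\ge3$ we show that the published bound fails for all large $s$, and that ours is optimal for the class up to an additive term depending only on $q$.

**Key words.** polyhedral combinatorics, transitive packing, antiweb inequality, Gomory–Chvátal cut, aggregation

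**AMS subject classifications.** 90C57, 90C27, 90C10

## 1. Introduction.

Many packing problems forbid certain sets of elements unless some compensating element is chosen along with them. Node packing, the acyclic subdigraph problem, and clique partitioning all fit this pattern. Müller and Schulz [10] called it *transitive packing* and studied the convex hull of the 0/1 solutions of a system

$$x(H)-x(\mathrm{tr}(H))\le |H|-1\qquad\text{for all }H\in\mathcal H, \tag{1.1}$$

where $\mathrm{tr}(H)$ lists the elements that can compensate for $H$.

For node packing, the odd cycle and clique inequalities go back to Padberg [11] and the antiweb inequalities to Trotter [12]. Euler, Jünger, and Reinelt [7] and Laurent [9] carried these classes over to independence systems. The unifying result of Müller and Schulz [10, Theorem 4.18] concerns the *generalized $(k,s,q)$-antiweb inequalities*, which contain all of them. It asserts that these inequalities are valid and that they have cutting plane proofs of depth at most $\lceil\log_2(s-1)\rceil+1$.

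The argument of Müller and Schulz is the only one we know in this generality. Its core is an induction on generalized cliques. One adds the inequalities of all subcliques of a suitable size, evaluates or estimates the coefficients of three kinds of nodes by binomial coefficients, equalizes them with upper and lower bound constraints, and rounds. A last summation leads from cliques to antiwebs.

In section 3 we keep that last summation and replace the core. We distribute the terms of a generalized clique inequality among $s$ nonnegative integral functions, any $q$ of which add up to at least 1. At an integer point at most $q-1$ of them vanish, and this already is the inequality. No subcliques, coefficient counts, or induction are needed. The depth bound takes a short induction, which deals only with $s$ numbers and never returns to the hypergraph. Two of the original hypotheses turn out to be unnecessary.

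We obtain the validity assertion in full, and the depth assertion as published for $q=2$. For $q\ge3$ the published depth assertion is false. Its logarithmic estimate is derived in [10], after Theorem 4.9, for $q=2$ only, but is stated in Theorems 4.15 and 4.18 for all $q$. We prove a corrected bound, in which the base of the logarithm is $q/(q-1)$. Section 4, which is not needed for the main proof, shows that this correction is unavoidable.

Several ingredients are borrowed. Importing inequalities through an affine map is the *aggregation* technique of Borndörfer and Weismantel [2, 3]. Groups of variables are also merged by Eisenbrand, Fiorini, Rohwedder, and Wei [6, Appendix B] to bound the depth of clique inequalities for hypergraph matching. Enlarging cliques by averaging and rounding goes back to Chvátal [4], and our growth rate is that of the recursion in [10]. The lower bound uses the method of Chvátal, Cook, and Hartmann [5]. Our contribution to the proof is the substitution (3.4), which absorbs all nodes and all transitive elements at once.

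## 2. The transitive packing polytope.

We use the terminology of [10]. An *extended hypergraph* $(N,\mathcal H,\mathrm{tr})$ consists of a finite node set $N$, a collection $\mathcal H$ of subsets of $N$ of size at least two, called edges, and a set $\mathrm{tr}(H)\subseteq N\setminus H$ of *transitive elements* for each edge $H$. For $S\subseteq N$, write $\chi^S$ for the incidence vector of $S$, and put

$$x(S):=\sum_{u\in S}x_u,\qquad \bar x(S):=\sum_{u\in S}(1-x_u).$$

In this notation the linear relaxation of (1.1) is

$$P:=\{x\in[0,1]^N:\ \bar x(H)+x(\mathrm{tr}(H))\ge1\ \text{ for all }H\in\mathcal H\}. \tag{2.1}$$

The *transitive packing polytope* $P_{\rm TP}$ is the convex hull of the integer points of $P$. The covering form (2.1), which appears in [10, section 8], is convenient because all of its terms are nonnegative.

## 3. Valid inequalities.

Call an affine function *integral* if its coefficients and its constant term are integers. The Gomory–Chvátal closure $Q'$ of a polytope $Q$ is the subset of $Q$ cut out by the following rule, applied to all integral affine functions $f$ and all integers $p$:

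$$f>p-1\ \text{ on }Q\quad\Longrightarrow\quad f\ge p\ \text{ on }Q'. \tag{3.1}$$

Let $P^{(0)}:=P$ and $P^{(t+1)}:=(P^{(t)})'$. These sets are convex and contain $P_{\rm TP}$. The *depth* of an inequality is the least $t$ for which it holds on $P^{(t)}$. A *cutting plane proof* derives an inequality by nonnegative linear combinations and rounding. As in [10], its depth means the depth of the inequality it proves.

For integers $s\ge q\ge2$, set

$$\lambda:=\frac q{q-1},\qquad p_0:=1,\qquad p_{t+1}:=\lceil\lambda p_t\rceil,\qquad d(s,q):=\min\{t:\ p_t\ge s-q+1\}.$$

Since $p_t\ge\lambda^t$, with equality if $q=2$, we have

$$d(s,q)\le\lceil\log_\lambda(s-q+1)\rceil\qquad\text{and}\qquad d(s,2)=\lceil\log_2(s-1)\rceil. \tag{3.2}$$

### 3.1. Generalized clique inequalities.

**Definition 3.1.** *Let $s\ge q\ge2$, and let $J$ be a set of $s$ integers. A* generalized $(s,q)$-clique *on $J$ is a family of edges $H_I$, one for each $q$-element set $I\subseteq J$, with the following property. For every $u$ in the node set $C:=\bigcup_IH_I$, the sets $I$ with $u\in H_I$ have a common element.*

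This property is the requirement of [10, Definition 4.8] that intersecting edges have a common index. That definition also asks for disjoint nonempty sets $N_i$ with $N_i\subseteq H_I$ whenever $i\in I$. We do not need them.

**Theorem 3.2.** *For every generalized $(s,q)$-clique, the inequality*

$$\bar x(C)+\sum_I x(\mathrm{tr}(H_I))\ \ge\ s-q+1 \tag{3.3}$$

*is valid for $P_{\rm TP}$ and has depth at most $d(s,q)$.*

*Proof.* For each $u\in C$, choose an index $\varphi(u)$ that lies in every $I$ with $u\in H_I$. Split the left-hand side of (3.3) into the $s$ integral affine functions

$$w_i(x):=\sum_{u:\ \varphi(u)=i}(1-x_u)\ +\sum_{I:\ \min I=i}x(\mathrm{tr}(H_I)),\qquad i\in J. \tag{3.4}$$

All terms are nonnegative on $P$, and $\sum_{i\in I}w_i$ contains every term of $\bar x(H_I)+x(\mathrm{tr}(H_I))$. Hence, by (2.1),

$$\text{any $q$ of the $w_i$ have sum at least 1 on }P. \tag{3.5}$$

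*Validity.* At an integer point of $P$, the $w_i$ are $s$ nonnegative integers, and by (3.5) at most $q-1$ of them are zero. So their sum is at least $s-q+1$.

*Depth.* We show by induction on $t$ that, for all integers $1\le p\le p_t$,

$$\text{any $p+q-1$ of the $w_i$ have sum at least $p$ on }P^{(t)}.$$

The case $t=0$ is (3.5). To pass from $t$ to $t+1$, put $a:=p_t$. Only the values $a<p\le\lceil\lambda a\rceil$ are new, and they satisfy $(q-1)(p-1)<qa$. Evaluate any $p+q-1$ of the functions at a point of $P^{(t)}$. The $a+q-1$ smallest values have mean at least $a/(a+q-1)$, so the sum of all $p+q-1$ values is at least

$$\frac{(p+q-1)\,a}{a+q-1}\ =\ p-1+\frac{qa-(q-1)(p-1)}{a+q-1}\ >\ p-1. \tag{3.6}$$

Rule (3.1) completes the induction. Now take $t=d(s,q)$ and $p=s-q+1$. □

The lower bound on the left of (3.6) is also a nonnegative combination, with equal weights, of the inequalities for the subfamilies of size $a+q-1$. The depth argument therefore yields a cutting plane proof.

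To see what the substitution does, consider clique partitioning in a complete graph containing distinct vertices $v,u_1,\dots,u_s$. Here $x_{uv}=1$ means that $u$ and $v$ lie in the same class. The hyperedges $H_{\{i,j\}}=\{vu_i,vu_j\}$, with transitive elements $u_iu_j$, form a generalized $(s,2)$-clique, and we may take

$$w_i=1-x_{vu_i}+\sum_{j>i}x_{u_iu_j}.$$

For a partition, $w_i=0$ says that $u_i$ is the last of $u_1,\dots,u_s$ in the class of $v$. This happens for at most one $i$, which gives the inequality $\sum_ix_{vu_i}-\sum_{i<j}x_{u_iu_j}\le1$ of Grötschel and Wakabayashi [8].

### 3.2. Generalized antiweb inequalities.

**Definition 3.3.** *Let $k\ge s\ge q\ge2$. For $\ell=1,\dots,k$, let $J_\ell:=\{\ell,\dots,\ell+s-1\}$, read cyclically in $\{1,\dots,k\}$. A* generalized $(k,s,q)$-antiweb *consists of a generalized $(s,q)$-clique $(H^\ell_I)$ on each $J_\ell$, with node set $W^\ell$, such that no node lies in more than $s$ of the sets $W^1,\dots,W^k$.*

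Put $W:=\bigcup_\ell W^\ell$. Let $n(u)$ be the number of pairs $(\ell,I)$ with $u\in\mathrm{tr}(H_I^\ell)$, and let $\mathrm{tr}(W):=\{u:n(u)>0\}$. Every generalized antiweb in the sense of [10, Definition 4.17] satisfies Definition 3.3, and inequality (3.7) below is inequality (4.7) of that paper. The hypothesis $\mathrm{tr}(W)\cap W=\emptyset$ made there is not required.

**Theorem 3.4.** *For every generalized $(k,s,q)$-antiweb in an extended hypergraph, the inequality*

$$x(W)-\sum_{u\in\mathrm{tr}(W)}\left\lceil\frac{n(u)}s\right\rceil x_u\ \le\ \left\lfloor\frac{s|W|-k(s-q+1)}s\right\rfloor \tag{3.7}$$

*is valid for $P_{\rm TP}$. It has a cutting plane proof from (2.1) of depth at most*

$$d(s,q)+1\ \le\ \lceil\log_{q/(q-1)}(s-q+1)\rceil+1.$$

*For $q=2$ this bound equals $\lceil\log_2(s-1)\rceil+1$.*

*Proof.* Inequality (3.7) says that the integral affine function

$$F(x):=\bar x(W)+\sum_{u\in\mathrm{tr}(W)}\lceil n(u)/s\rceil\,x_u$$

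is at least $\lceil k(s-q+1)/s\rceil$. Add the inequalities (3.3) of the $k$ cliques. Each term $1-x_u$ with $u\in W$ occurs at most $s$ times, and each term $x_u$ occurs $n(u)$ times. As these terms are nonnegative, $sF\ge k(s-q+1)$ holds on $P^{(d(s,q))}$. Divide by $s$ and apply (3.1). The explicit bounds are those of (3.2). □

For validity alone, one reads this proof at an integer point of $P$, where only the counting part of Theorem 3.2 is used.

The other classes of [10] are obtained as follows.

- For $s=q$, each clique is a single edge and $d(q,q)=0$. This gives the generalized cycle inequalities [10, Theorem 4.2], with depth at most 1.
- For $k=s$ and $s$ copies of one clique, (3.7) becomes (3.3), the generalized clique inequality [10, Theorem 4.9].
- For $k=qs+1$, the right-hand side of (3.7) is $|W|-q(s-q+1)-1$. This gives the generalized antihole inequalities [10, Theorem 4.15].

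Nothing is lost in depth against the original argument. That argument reduces a clique of size $p+q-1$ to cliques of size $\lfloor(p+q-1)/\lambda\rfloor+1$. For an integer $a$, the latter size is at most $a+q-1$ exactly when $p\le\lceil\lambda a\rceil$. So the original recursion also has $d(s,q)$ levels.

## 4. A lower bound on the depth.

It remains to explain why the base of the logarithm must depend on $q$. Following Chvátal, Cook, and Hartmann [5], we exhibit a fractional point that survives each round of cuts after being shrunk by a fixed factor. See [1] for related bounds for packing problems. We give the argument in full.

**Theorem 4.1.** *Consider a generalized $(k,s,q)$-antiweb with $\mathrm{tr}(W)\cap W=\emptyset$. Suppose that some $k$-element set $U\subseteq W$ satisfies $|H\cap U|\ge q$ for every edge $H\in\mathcal H$ contained in $W$. Then (3.7) has depth at least $\log_\lambda(s/q)$.*

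*Proof.* For $0\le\alpha\le1$, let $y(\alpha):=\chi^{W\setminus U}+\alpha\chi^U$. If $R\subseteq U$ and $|R|\le q-1$, then $(W\setminus U)\cup R$ contains no edge. So the integer point $y(0)+\chi^R$ lies in every $P^{(t)}$. We claim that

$$y(\lambda^{-t-1})\in P^{(t)}\qquad\text{for all }t\ge0. \tag{4.1}$$

At the point $y(1/\lambda)$, every edge contains a node of value 0 or $q$ nodes of value $1-1/q$. This settles $t=0$.

Now suppose that $y(\alpha)\in P^{(t)}$. Then $y(\alpha/\lambda)\in P^{(t)}$ by convexity. Let $f$ be an integral affine function with $f>-1$ on $P^{(t)}$. We must show that $f(y(\alpha/\lambda))\ge0$. Write $f(y(0)+z)=b-cz$ with $b$ and $c$ integral, so that the goal is $(\alpha/\lambda)\,c(U)\le b$. The integer points above give $c(R)\le b$ whenever $R\subseteq U$ and $|R|\le q-1$. In particular, $b\ge0$.

- If $b\ge q-1$, then $f(y(\alpha))>-1$ gives $\alpha\,c(U)<b+1\le\lambda b$.
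- If $b<q-1$, then $R:=\{u\in U:c_u\ge1\}$ has fewer than $q-1$ elements, since any $q-1$ of them would have total weight greater than $b$. Hence $c(U)\le c(R)\le b$.

In both cases the goal follows, and (4.1) is proved.

Since $y(\alpha)$ vanishes on $\mathrm{tr}(W)$, we have $F(y(\alpha))=k(1-\alpha)$. If (3.7) holds on $P^{(t)}$, then (4.1) yields $1-\lambda^{-t-1}\ge(s-q+1)/s$, that is, $\lambda^t\ge s/q$. □

For $q=2$ and $k=s$, taking for $U$ one node from each set $N_i$ recovers the lower bound $\log_2k-1$ of [10, Theorem 4.12].

**Corollary 4.2.** *For all $k\ge s\ge q\ge2$, there is a generalized $(k,s,q)$-antiweb satisfying all hypotheses of [10, Theorem 4.18] whose inequality has depth at least $\log_\lambda(s/q)$. Consequently, for each $q\ge3$, the bound $\lceil\log_2(s-1)\rceil+1$ in [10, Theorems 4.15 and 4.18] fails for all sufficiently large $s$.*

*Proof.* Take Laurent's antiweb [9]. Its nodes are $1,\dots,k$, its edges are the $q$-element subsets of the sets $J_\ell$, and it has no transitive elements. With $N_i=\{i\}$ and $H^\ell_I=I$ it satisfies the hypotheses of [10], and for $k=qs+1$ it is a generalized antihole. Theorem 4.1 applies with $U=W=N$. For $q\ge3$ we have $\lambda<2$, so $\log_\lambda(s/q)-\log_2(s-1)$ tends to infinity with $s$. □

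For a concrete instance, let the edges be all triples of 65 nodes, so that $k=s=65$ and $q=3$. Inequality (3.7) reads $x(N)\le2$, and the published bound on its depth is 7. By (4.1), however, $P^{(7)}$ contains the point with all coordinates $(2/3)^8$, whose coordinate sum is $16640/6561>2$.

## 5. Concluding remarks.

Theorem 3.4 and Corollary 4.2 place the largest depth of a generalized $(k,s,q)$-antiweb inequality between $\log_\lambda(s/q)$ and $\lceil\log_\lambda(s-q+1)\rceil+1$. These bounds differ by less than $\log_\lambda q+2$. We have not determined the exact value.

The proof of Theorem 3.4 does not use the cyclic arrangement of the cliques. Suppose that we are given generalized $(s_\ell,q_\ell)$-cliques such that each node lies in at most $r$ of their node sets, and define $W$ and $n(u)$ as before. The same summation shows that

$$\bar x(W)+\sum_{u\in\mathrm{tr}(W)}\left\lceil\frac{n(u)}r\right\rceil x_u\ \ge\ \left\lceil\frac1r\sum_\ell(s_\ell-q_\ell+1)\right\rceil$$

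is valid for $P_{\rm TP}$ and has depth at most $1+\max_\ell d(s_\ell,q_\ell)$.
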